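\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\tilde{W}}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for Bundle EXTRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle EXTRA is a decentralized primal-dual method in which every agent works with a convex lower model of its objective. Liu, Zheng, Li, Xu, and Wu proved that its squared KKT residuals are summable, with an explicit bound on the sum. We give a simpler proof under the same assumptions, for the same step-sizes, and with the same constants. After completing squares, the objective of the primal subproblem already contains the Lyapunov function. Comparing its value at an optimum with its value at the new iterate then gives the whole descent inequality. The proof uses no subgradients, no matrix square root, and no separate estimate for the dual step.
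\end{abstract}

\section{INTRODUCTION}

In decentralized optimization, agents minimize the sum of their private objectives by exchanging messages along the edges of a graph. EXTRA \cite{shi} solves smooth convex problems of this kind exactly with a constant step-size, and it can be read as an approximate method of multipliers \cite{wulu} whose primal step linearizes the objective.

Several works replace such linearizations with bundle models built from past function values and gradients. This has been done for nonsmooth consensus problems \cite{wang}, for proximal decentralized gradient descent \cite{zhu}, and for dual ascent and the method of multipliers \cite{zheng}. Liu et al.\ \cite{liu} do it for EXTRA, and their main theorem bounds the sum of the squared KKT residuals. Their proof, the only one of this theorem that we know, expands the distance to a dual optimum and controls the resulting cross term through the optimality condition of the primal step. For related primal-dual methods, Lu and Yang \cite{luyang} shorten such calculations by first recasting the method as a proximal point iteration in the joint variable.

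In this paper, we work only with values of the primal subproblem. The contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 1]{liu} at full strength by evaluating one strongly convex function at two points. The only analytic tools are the descent lemma and the quadratic growth of a strongly convex function around its minimizer.
\item We note that the iterates converge to a single optimum, even at the largest admissible step-size. This consequence is not stated in \cite{liu}.
\end{enumerate}
The ingredients of the proof are classical, and Remark \ref{rem:credit} gives their sources.

Section \ref{sec:problem} fixes the setting and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:analysis} states the theorem, compares the proofs, and draws the consequences. Section \ref{sec:conclusion} concludes, and the Appendix contains the complete proof.

\textbf{Notations and definitions.}
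On $\R^{n\times d}$ we use $\langle\bx,\by\rangle=\operatorname{tr}(\bx^T\by)$ and the induced norm $\|\cdot\|$. For a symmetric $n\times n$ matrix $M\succeq0$, we write $\|\bx\|_M^2=\langle\bx,M\bx\rangle$. Its Moore--Penrose pseudoinverse is $M^\dagger$ and its least eigenvalue is $\lambda_{\min}(M)$. The vector $\one\in\R^n$ has all entries equal to one. A function is $L$-smooth if it has an $L$-Lipschitz gradient.

\section{Consensus Optimization and Mixing Matrices}\label{sec:problem}

All assumptions in this section and the next are those of \cite{liu}.

\subsection{Consensus optimization}

Agents $1,\ldots,n$ are the vertices of a graph $\mathcal G$, and agent $i$ holds $f_i:\R^d\to\R$. Let $\bx\in\R^{n\times d}$ have rows $x_1^T,\ldots,x_n^T$. The problem is
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{\bx\in\R^{n\times d}}{\operatorname{minimize}}~~& f(\bx)=\sum_{i=1}^n f_i(x_i)\\
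\operatorname{subject~to}~~& x_1=\cdots=x_n.
\end{aligned}
\end{equation}

\begin{assump}\label{as:f}
Every $f_i$ is convex and $L$-smooth, where $L>0$.
\end{assump}
\begin{assump}
Problem \eqref{eq:prob} has an optimum.
\end{assump}
\begin{assump}
$\mathcal G$ is a connected undirected graph.
\end{assump}

Thus $f$ is convex and $L$-smooth. A feasible $\bx$ is optimal exactly when $\sum_i\nabla f_i(x_i)=0$, that is, when $\one^T\nabla f(\bx)=0$.

\subsection{Mixing matrices}

\begin{assump}\label{as:W}
The matrix $W\in\R^{n\times n}$ is symmetric, $-I\prec W\preceq I$, and $\operatorname{Null}(I-W)=\operatorname{span}(\one)$. Its entry $w_{ij}$ vanishes whenever $i\ne j$ are not adjacent.
\end{assump}

This is \cite[Assumption 4]{liu} for the choice $\tW=(I+W)/2$, which is made throughout that paper and this one. We put $A=I-\tW$, so that
\[
\tW\succ0,\qquad A\succeq0,\qquad \operatorname{Null}(A)=\operatorname{span}(\one).
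\]
In particular, $\bx$ is feasible exactly when $A\bx=0$.

\section{The Bundle EXTRA Algorithm}\label{sec:alg}

Given a step-size $\alpha>0$ and any $\bx^0$, bundle EXTRA \cite{liu} sets $\bq^0=A\bx^0/\alpha$ and, for $k\ge0$,
\begin{align}
\bx^{k+1}&=\operatorname*{arg\,min}_{\bx}\Big\{\tilde f^k(\bx)+\langle\bx,\bq^k\rangle\notag\\
&\hspace{24mm}+\frac1{2\alpha}\|\bx-\tW\bx^k\|^2\Big\},\label{eq:primal}\\
\bq^{k+1}&=\bq^k+\frac1\alpha A\bx^{k+1}.\label{eq:dual}
\end{align}
Here $\tilde f^k(\bx)=\sum_i\tilde f_i^k(x_i)$ is a sum of local models.

\begin{assump}\label{as:model}
Every $\tilde f_i^k$ is convex and, for all $x\in\R^d$,
\[
f_i(x_i^k)+\langle\nabla f_i(x_i^k),x-x_i^k\rangle\le\tilde f_i^k(x)\le f_i(x).
\]
\end{assump}

Equality on the left gives EXTRA. Another admissible model is the maximum of the current tangent plane and any set of earlier ones.

\section{Convergence Analysis}\label{sec:analysis}

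\begin{thm}[Liu et al.\ \cite{liu}]\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:model} hold, let $\bx^\star$ be any optimum of \eqref{eq:prob}, and put $\bq^\star=-\nabla f(\bx^\star)$. If $0<\alpha\le\lambda_{\min}(\tW)/L$, then the iterates of bundle EXTRA obey
\begin{equation}\label{eq:main}
\begin{aligned}
&\sum_{k=1}^\infty\Big(\frac1\alpha\|\bx^k\|_A^2+\frac1L\|\nabla f(\bx^k)+\bq^\star\|^2\Big)\\
&\qquad\le\frac1\alpha\|\bx^0-\bx^\star\|_{\tW}^2+\alpha\|\bq^0-\bq^\star\|_{A^\dagger}^2<\infty.
\end{aligned}
\end{equation}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The term $\|\bx^k\|_A^2$, written $(\bx^k)^T(I-\tW)\bx^k$ in \cite{liu}, measures disagreement among the agents. The second term measures the failure of stationarity.

The idea of the proof is to use $\tW+A=I$ to write the quadratic in \eqref{eq:primal}, up to scaling and an affine term, as
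\[
\|\bx-\bx^k\|_{\tW}^2+\|\bx+\bs^k\|_A^2,
\]
where $\bs^k$ is a running sum of iterates that represents the dual error. At $\bx=\bx^\star$ this expression is the Lyapunov function. At $\bx=\bx^{k+1}$ its first square covers the model error, and its second square is the new squared dual error. Strong convexity supplies the new primal error together with the disagreement term.

\begin{remark}
Our Lyapunov function equals that of \cite{liu} up to a factor $\alpha$, and we use the same properties of $f$ and of the models. The saving is in how its decrease is derived. The proof in \cite{liu} changes the dual variable through $A^{1/2}$, selects a subgradient of the model, expands the dual distance, splits the cross term, treats the two parts separately, and recombines them. The shortest general argument we know is \cite[Theorem 2]{luyang}, which is stated for an ergodic saddle-point gap. To obtain \eqref{eq:main} from that argument, one must still write the method as a preconditioned primal-dual inclusion, verify an approximate subgradient inequality for the Lagrangian, and retain and identify the dual increment. Here one comparison of coefficients, \eqref{eq:expand}, and one comparison of values, \eqref{eq:chain}, replace these steps.
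\end{remark}

\begin{remark}\label{rem:credit}
Absorbing a multiplier into a shifted quadratic penalty goes back to Powell \cite{powell}. Reading the squared norm of the new multiplier off that penalty is also known; see \cite{zhang} for a recent use. Running sums of iterates represent the dual variable in \cite{shi} and in Malitsky's primal form of the primal-dual hybrid gradient method \cite{malitsky}. Inequality \eqref{eq:growth} is the Euclidean three-point inequality \cite{chen}. The model bound behind \eqref{eq:major} appears in \cite{zheng,liu}, and \eqref{eq:grad} is the argument of \cite[Theorem 2.1.5]{nesterov}. Our contribution is to combine these in the function \eqref{eq:Phi}, whose penalty is centered at the optimal multiplier so that no cross term is left to estimate.
\end{remark}

The rates in \cite[Corollary 1]{liu} follow from summability in the usual way.

\begin{cor}\label{cor:rates}
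In the setting of Theorem \ref{thm:main}, let $r_k$ denote either $\|\bx^k\|_A^2$ or $\|\nabla f(\bx^k)+\bq^\star\|^2$. Then $r_k\to0$,
\[
\frac1k\sum_{t=1}^k r_t=O(1/k),\qquad \min_{1\le t\le k}r_t=o(1/k).
\]
\end{cor}
\begin{proof}
The $r_k$ are nonnegative and summable, which gives the first two claims. For the third, $\frac k2\min_{1\le t\le k}r_t\le\sum_{t>k/2}r_t\to0$.
\end{proof}

Opial's argument \cite{opial}, in the form used in \cite[Lemma 1]{malitsky}, gives convergence of the iterates.

\begin{cor}
In the setting of Theorem \ref{thm:main}, $\bx^k$ converges to an optimum of \eqref{eq:prob}.
\end{cor}
\begin{proof}
By \eqref{eq:chain}, the sequence $V_k$ defined in \eqref{eq:V} is nonincreasing. Since $\tW\succ0$, the iterates are bounded. By Corollary \ref{cor:rates}, every cluster point $\by$ has $A\by=0$ and $\nabla f(\by)=\nabla f(\bx^\star)$. So $\by$ is optimal, and using it in place of $\bx^\star$ leaves $\bq^\star$ and $\bs^k$ unchanged. Hence $\|\bx^k-\by\|_{\tW}^2+\|\bs^k\|_A^2$ is nonincreasing and converges. For two cluster points $\by,\bz$, the difference $\|\bx^k-\by\|_{\tW}^2-\|\bx^k-\bz\|_{\tW}^2$ therefore converges. It has both $\|\by-\bz\|_{\tW}^2$ and $-\|\by-\bz\|_{\tW}^2$ as subsequential limits, so $\by=\bz$.
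\end{proof}

\section{Conclusion}\label{sec:conclusion}

The residual bound for bundle EXTRA follows from the strong convexity of its primal subproblem, once the squares in that subproblem are suitably completed. The argument covers every model and every step-size allowed in \cite[Theorem 1]{liu}. It does not explain the robustness to larger step-sizes observed in the experiments of that paper.

\section*{Appendix: Proof of Theorem \ref{thm:main}}

We use two textbook facts. First, integrating the gradient of an $L$-smooth function $g$ along a segment gives the descent lemma \cite[Lemma 1.2.3]{nesterov}:
\begin{equation}\label{eq:descent}
g(\by)\le g(\bx)+\langle\nabla g(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2.
\end{equation}
Second, if $\Phi-\|\cdot\|^2$ is convex and $\by$ minimizes $\Phi$, then
\begin{equation}\label{eq:growth}
\Phi(\bx)\ge\Phi(\by)+\|\bx-\by\|^2\quad\text{for all }\bx.
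\end{equation}
Indeed, for $0<t<1$,
\begin{align*}
0&\le\tfrac1t\big(\Phi(\by+t(\bx-\by))-\Phi(\by)\big)\\
&\le\Phi(\bx)-\Phi(\by)-(1-t)\|\bx-\by\|^2,
\end{align*}
and we let $t\to0$.

\emph{Completing the squares.}
Since $\one^T\bq^0=\one^T\bq^\star=0$, the columns of $\bq^0-\bq^\star$ lie in the range of $A$. Put $\bs^0=\alpha A^\dagger(\bq^0-\bq^\star)$ and $\bs^{k+1}=\bs^k+\bx^{k+1}$. Then \eqref{eq:dual} gives $A\bs^k=\alpha(\bq^k-\bq^\star)$ for all $k\ge0$. Let $\ell(\bx)=f(\bx^\star)-\langle\bq^\star,\bx-\bx^\star\rangle$ be the tangent plane of $f$ at $\bx^\star$, let $D=f-\ell$, and define
\begin{align}
V_k&=\|\bx^k-\bx^\star\|_{\tW}^2+\|\bs^k\|_A^2,\label{eq:V}\\
\Phi_k(\bx)&=2\alpha\big(\tilde f^k(\bx)-\ell(\bx)\big)\notag\\
&\qquad+\|\bx-\bx^k\|_{\tW}^2+\|\bx+\bs^k\|_A^2.\label{eq:Phi}
\end{align}
Because $\tW+A=I$ and $\alpha\bq^\star+A\bs^k=\alpha\bq^k$, the function $\Phi_k$ differs by a constant from
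\begin{equation}\label{eq:expand}
2\alpha\tilde f^k(\bx)+\|\bx\|^2+2\langle\bx,\alpha\bq^k-\tW\bx^k\rangle.
\end{equation}
So does $2\alpha$ times the objective in \eqref{eq:primal}. Hence $\bx^{k+1}$ minimizes $\Phi_k$, and $\Phi_k-\|\cdot\|^2$ is convex.

\emph{Comparing two values.}
The step-size condition says that $\tW\succeq\alpha LI$. With \eqref{eq:descent} and the lower bound in Assumption \ref{as:model}, it gives
\begin{equation}\label{eq:major}
2\alpha\tilde f^k(\bx)+\|\bx-\bx^k\|_{\tW}^2\ge2\alpha f(\bx)\quad\text{for all }\bx.
\end{equation}
Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
V_k&\ge\Phi_k(\bx^\star)\\
&\ge\Phi_k(\bx^{k+1})+\|\bx^{k+1}-\bx^\star\|^2\\
&\ge2\alpha D(\bx^{k+1})+\|\bs^{k+1}\|_A^2+\|\bx^{k+1}-\bx^\star\|^2\\
&=V_{k+1}+\|\bx^{k+1}\|_A^2+2\alpha D(\bx^{k+1}).
\end{aligned}
\end{equation}
The first line uses $\tilde f^k(\bx^\star)\le f(\bx^\star)=\ell(\bx^\star)$ and $A\bx^\star=0$. The second is \eqref{eq:growth} and the third is \eqref{eq:major}. The last uses $I=\tW+A$ and $A\bx^\star=0$.

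\emph{Summing.}
The function $D$ is $L$-smooth, and it is nonnegative because $f$ is convex. So \eqref{eq:descent} gives
\begin{equation}\label{eq:grad}
0\le D\big(\bx-\tfrac1L\nabla D(\bx)\big)\le D(\bx)-\tfrac1{2L}\|\nabla D(\bx)\|^2,
\end{equation}
that is, $2D(\bx)\ge\frac1L\|\nabla f(\bx)+\bq^\star\|^2$. Insert this in \eqref{eq:chain}, sum over $k\ge0$, and use $V_k\ge0$. The series in \eqref{eq:main} is then at most $V_0/\alpha$, which is the stated bound because $A^\dagger AA^\dagger=A^\dagger$. \hfill$\square$

\end{document}
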